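\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cO}{\overline{\Omega}}
\newcommand{\cQ}{\overline{Q}_T}
\newcommand{\dx}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\title{The Data That Physically Consistent\\ Reaction-Diffusion Systems Can Fit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reaction term learned from data is called physically consistent if it is quasipositive and controls, dissipates or conserves mass. We ask what these requirements, together with the form of an autonomous reaction-diffusion (RD) system, imply for the data that can be fitted. They imply non-negativity, a linear mass balance, and nothing else. For at least four species, the closure in $\C([0,T];L^p)$ of the exact solutions of mass-conserving RD systems consists of all non-negative fields with $\partial_t\sum v_n=\Delta\sum d_nv_n$. Under mass dissipation the equation becomes an inequality. For three species the same holds in a weak norm in space. Under mass control alone, two species suffice and every non-negative field is a limit of solutions. The results hold in every dimension and for all positive diffusion coefficients, equal or not, and use no auxiliary species. As a consequence, we determine which diffusion coefficients are compatible with given data when the reaction term is unknown.
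\end{abstract}

\noindent\textbf{\textit{MSC Codes: }} 35K57, 35R30, 93B30, 35B25, 41A30

\section{Introduction}

In model learning, one fixes the form of a partial differential equation and infers its unknown parts from measurements. A basic example is the reaction-diffusion system
\begin{equation}\label{RD}\tag{RD}
\partial_tu_n=d_n\Delta u_n+f_n(u)\ \text{ in } Q_T={]0,T[}\times\Omega,\qquad \partial_\nu u_n=0\ \text{ on }{]0,T[}\times\partial\Omega,
\end{equation}
for $N$ species on $\Omega\subset\R^d$, with diffusion coefficients $D=(d_n)_{n=1}^N$ and an unknown reaction term $f:\R^N\to\R^N$. Holler and Morina \cite{HM25} construct learnable classes whose elements are all \textit{physically consistent}, that is, quasipositive and of controlled mass. They show that these classes retain the capacity to approximate reaction terms. They also prove convergence of a regularized learning problem, assuming that the data come from some system \eqref{RD}.

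Measurements, however, concern the state $u$, and they are accurate only up to noise. This leads to the question of the approximation capacity at the level of states: \textit{which data can be fitted, to arbitrary accuracy, by exact solutions of physically consistent RD systems?} Equivalently, which observations could refute the hypothesis that such a system is at work?

Two restrictions are evident. The data must be non-negative, and if $f$ conserves or dissipates mass, they must satisfy the sum of the equations, in which $f$ no longer appears. One might expect many more. Since $f$ depends neither on $t$ nor on $x$, the quantity $\partial_tu-D\Delta u$ has to agree at any two points of space-time at which $u$ agrees. For $N\le d$ this is typically a condition along entire submanifolds, and a small smooth perturbation of $u$ does not remove them. We show that nevertheless only the evident restrictions survive in the closure.\\

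\noindent\textbf{Contributions.} All results hold on every smooth bounded domain and for every $D\in{]0,\infty[}^N$.
\begin{enumerate}[label=\arabic*),leftmargin=0.6cm]
\item \textit{Conservation and dissipation} (Theorem~\ref{thm:main}). For $N\ge4$, the closure of the solutions in $\C([0,T];L^p(\Omega))^N$, $p<\infty$, is the set of non-negative $v$ with $\partial_t\sum v_n=\Delta\sum d_nv_n$, respectively $\partial_t\sum v_n\le\Delta\sum d_nv_n$. For $N=3$ this holds in a weak norm in space.
\item \textit{Mass control} (Theorem~\ref{thm:main}). For $N\ge2$, the closure contains every non-negative field. For continuous data, all species but one are approximated uniformly.
\item \textit{Tracking on a graph} (Theorem~\ref{thm:graph}). Every Lipschitz field with values in the graph of a smooth function is a uniform limit of solutions. This is the main step. Time is recorded in the small distance of the state from the graph, and position is recovered from the arrival times of fast fronts.
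\item \textit{Consequences} (Corollaries~\ref{cor:learn}--\ref{cor:apriori}). The classes of \cite{HM25} fit arbitrary non-negative data with arbitrary $D$. Under conservation, the diffusion coefficients compatible with the data are described by an explicit linear condition. Moreover, autonomy of $f$ cannot improve the $L^q$--$L^p$ estimates that follow from positivity and mass balance.
\end{enumerate}

\noindent\textbf{Organization.} Earlier work is reviewed in Section~\ref{sec:related}, and Section~\ref{sec:traj} defines the sets to be compared. Section~\ref{sec:graph} contains the tracking result, and Section~\ref{sec:closure} the main theorem with its consequences and limitations. Appendix~\ref{app:proofs} proves the three propositions used in Section~\ref{sec:graph}, and Appendix~\ref{app:heat} lists the required facts on the heat semigroup.

\section{Related work}\label{sec:related}

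\noindent\textbf{Identifiability of learned models.} The works \cite{AHN23,HM24,HM25} recover nonlinear terms by regularization, and \cite{SBBK23} studies when a solution determines its equation within a given class. They start from data that solve an equation of the class. Our subject is the set of such data.\\

\noindent\textbf{Universality of RD systems.} The closest earlier result is due to Genieys and Vakulenko \cite{GV05}. They approximate any continuous positive space-time pattern by one component of a gene network. The number of hidden species depends on the pattern and the accuracy, and the reaction depends on $x$ through functions that serve as coordinates. Fronts that generate prescribed layered patterns appear in \cite{VSRG21}. Prescribed finite-dimensional dynamics and attractors are realized in \cite{Hua02,Pol95,Vak97}, and cellular automata and Turing machines are simulated in \cite{CR26,SS16}. Here, every species is observed, their number is fixed, $f$ depends on $u$ alone, and mass may be required to be conserved.

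If a field embeds space-time into state space, a nonlinearity can be read off from the equation, as done by Tao \cite{Tao16} for wave systems. This needs $N>d$, whereas our thresholds do not depend on $d$. The form of our result, in which only the obvious constraints persist under approximation, is that of an $h$-principle \cite{Gro86}.\\

\noindent\textbf{Systems with control of mass.} The survey \cite{Pie10} describes the estimates that follow from positivity and the linear mass balance. Pierre and Schmitt \cite{PS97} showed that these properties do not prevent blow-up, using reactions that depend on $(t,x)$. We are not aware of an earlier description of the closure of the autonomous solutions.\\

\noindent\textbf{Techniques.} We use the classical fact that fast reaction fronts measure distance \cite{AW78,ES89}. Locating points by their distances to sources is familiar from amorphous computing \cite{Abe00}. Generating new directions by conjugating fast motions is standard in geometric control \cite{AS05,Ner21}. The comparison of heat kernels with different diffusivities was used for RD systems in \cite{MP92}, and the laminates in Section~\ref{sec:closure} are a basic tool of convex integration \cite{Gro86}.

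\section{Physically consistent trajectories}\label{sec:traj}

Throughout, $\Omega\subset\R^d$ is bounded, open and connected with $\C^\infty$ boundary, $T>0$, $D\in{]0,\infty[}^N$ and $1\le p<\infty$. A norm without subscript is a supremum norm, $e_n$ is the $n$-th unit vector, and $S(t)=e^{t\Delta}$ is the Neumann heat semigroup. We use the following conditions from \cite{HM25}, with constants that may depend on $f$.\\

\noindent\textbf{Regularity and growth.} The function $f$ is locally Lipschitz and grows at most quadratically.\\

\noindent\textbf{Quasipositivity.} If $u\in[0,\infty[^N$ and $u_n=0$, then $f_n(u)\ge0$.\\

\noindent\textbf{Mass.} One of the following holds on $[0,\infty[^N$.
\begin{itemize}
\item \textit{Control}: $\sum c_nf_n(u)\le K_0+K_1\sum u_n$ for some $c_n>0$, $K_0\geq 0$ and $K_1\in\R$.
\item \textit{Dissipation}: $\sum f_n\le0$.
\item \textit{Conservation}: $\sum f_n=0$.
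\end{itemize}

\begin{definition}[Trajectories and balanced fields]
For each regime $\bullet\in\{\mathrm{ctr},\mathrm{dis},\mathrm{con}\}$, let $\mathcal{T}_\bullet$ be the set of all non-negative $u\in\C(\cQ)^N$ that solve \eqref{RD} classically for some $f$ satisfying the conditions above.

Let $\mathcal{B}_{\mathrm{ctr}}$ be the set of all non-negative $v\in\C([0,T];L^p(\Omega))^N$. With $w_v=\sum v_n$ and $z_v=\sum d_nv_n$, let $\mathcal{B}_{\mathrm{dis}}$ consist of those $v\in\mathcal{B}_{\mathrm{ctr}}$ for which
\begin{equation}\label{balance}
\int_\Omega\big(w_v(t_2)-w_v(t_1)\big)\varphi\dx x\le\int_{t_1}^{t_2}\!\!\int_\Omega z_v\,\Delta\varphi\dx x\dx t
\end{equation}
whenever $t_1<t_2$, $0\le\varphi\in\C^\infty(\cO)$ and $\partial_\nu\varphi=0$. The set $\mathcal{B}_{\mathrm{con}}$ is defined by equality in \eqref{balance}.
\end{definition}

We also use the weak norm $\|g\|_{-1}=\sup\{\int_\Omega g\varphi\dx x:\|\varphi\|_{\C^1(\cO)}\le1\}$.

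\begin{lemma}\label{lem:easy}
In each regime the following holds.
\begin{enumerate}[label=\roman*)]
\item If $u^j\in\mathcal{T}_\bullet$, $v\in\C([0,T];L^p(\Omega))^N$ and $\sup_t\|u^j(t)-v(t)\|_{-1}\to0$, then $v\in\mathcal{B}_\bullet$.
\item Every $v\in\mathcal{B}_\bullet$ is a limit in $\C([0,T];L^p(\Omega))^N$ of smooth, strictly positive elements of $\mathcal{B}_\bullet$ with vanishing normal derivative. The convergence is uniform if $v$ is continuous on $\cQ$.
\end{enumerate}
\end{lemma}
\begin{proof}
For i), add the equations, test with $\varphi$ and pass to the limit. For ii), set $v_n(t)=S(d_n(t-T))v_n(T)$ for $t>T$. Then apply $S(h)$ to all components, mollify in time over $[t,t+h]$, and add $h$. Each operation preserves \eqref{balance} and its equality case, since $S(h)\varphi$ is again a test function. Let $h\to0$.
\end{proof}

\section{Tracking of states on a graph}\label{sec:graph}

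In this section we consider \eqref{RD} for $J\ge2$ species, without conditions on signs or mass. We write $u=(\sigma,u_J)$ with $\sigma\in\R^{J-1}$, fix $G\in\C_c^\infty(\R^{J-1})$, and put
\[
\Gamma(\sigma)=(\sigma,G(\sigma)),\qquad \phi=\phi(u)=u_J-G(\sigma).
\]
We denote by $\bS(t)$ the operator that applies $S(d_nt)$ to the $n$-th component.

Later, one further species with diffusion coefficient $0<d_*\le d_J$ will supply the mass that these species consume. To keep it positive, we measure errors in the norm
\[
\|e\|_*=\|e\|+\|\K e\|,\qquad \K e(t)=\sum_{n=1}^J(d_n-d_*)\int_0^t\Delta S(d_*(t-s))e_n(s)\dx s.
\]
For a function $e$ on $I\times\cO$, where $I$ is a time interval, let
\[
[e]=\sup_{t\in\R}\int_{I\cap{]t-T-1,t[}}\|\Delta S(d_*(t-s))e(s)\|\dx s.
\]
This seminorm is invariant under time shifts and subadditive under concatenation of intervals, and $\|\K e\|\le C[e]$ on $[0,T+1]$. If $\|e\|\le A$ and $\|\nabla e\|\le B$, then \eqref{semigroup} gives
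\begin{equation}\label{bracket}
[e]\le CA\log(2+B/A),\qquad [e]\le C|I|^{1/2}B,\qquad [e]\le C\sup_{s\in I}(s-\inf I)^{1/2}\|\nabla e(s)\|.
\end{equation}
For the first bound, integrate $\min(A/s,B/\sqrt s)$ over $]0,T+1[$. Rescaling time, we assume $d_J=1$ in this section and in Appendix~\ref{app:proofs}.

\subsection{Steps and chains}\label{subsec:steps}

We first allow the reaction term to be exchanged finitely many times, and remove this freedom afterwards.

\begin{definition}[Runs, steps and chains]
Let $X=\C(\cO)^{J-1}$.
\begin{enumerate}[label=\roman*)]
\item A \emph{profile} is a function $q\in\C^2(\cO)^{J-1}$ with $\partial_\nu q=0$.
\item A \emph{run} from $q$ is a solution $u$ of \eqref{RD} on some interval $[0,\tau]$, for some bounded Lipschitz reaction term, with $u(0)=\Gamma(q)$ and $\phi>0$ for $t>0$.
\item A run is a \emph{step} if $\phi$ attains its maximum over $[0,\tau]\times\cO$ at a point $(\tau,x^*)$ with $\partial_t\phi(\tau,x^*)>0$. This maximum $\theta$ is its \emph{height}, and $\tau+\theta+[u]$ is its \emph{cost}.
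\item A \emph{chain} is a finite sequence of steps, each starting from the final value of $\sigma$ in the preceding one. We regard it as one function on consecutive time intervals, with $\phi$ jumping back to zero between steps. Its cost is the sum of the costs.
\end{enumerate}
\end{definition}

The first kind of step lets time pass.

\begin{proposition}[Holding]\label{prop:hold}
Let $q$ be a profile, $V,\tau>0$ and $\sigma(t)=\bS(t)q+Vte_1$. Suppose that $\max_{\cO}\sigma_1(2\tau)>\max_{[0,\tau]\times\cO}\sigma_1$. Then for every $\delta>0$ there is a step with this $\sigma$, with duration in $]\tau,2\tau]$, and with $\theta+[\phi]<\delta$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:hold}.\end{proof}

Next, a profile that carries a suitable small bump can be corrected everywhere, including on the bump, at arbitrarily small cost. Let $\Omega_r=\{x\in\Omega:\dist(x,\partial\Omega)\ge10r\}$.

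\begin{proposition}[Correction]\label{prop:correct}
There are $r_0>0$ and $H\in\C_c^\infty(B(0,1))$ with $0\le H\le d+1$ such that the following holds for $0<r<r_0$, $\eta>0$, $a\in\Omega_r$ and $H_a(x)=\eta H((x-a)/r)e_1$. Let $\bar q\in X$ satisfy
\begin{equation}\label{osc}
|\bar q(x)-\bar q(x')|\le\eta/24\quad\text{whenever }|x-x'|\le50r.
\end{equation}
Then, from every profile at distance less than $\eta/24$ from $\bar q+H_a$ and for every $\delta>0$, there is a chain of cost less than $\delta$ along which $\|\sigma(t)-\bar q\|<(d+2)\eta$, and whose final profile is at distance less than $\delta$ from $\bar q+H_a$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:correct}.\end{proof}

Finally, the steps of a chain can be stacked in disjoint layers above the graph and performed by a single reaction term.

\begin{proposition}[Gluing]\label{prop:glue}
For every chain $\hat u$ of duration at most $T+1$ with heights $\theta_1,\dots,\theta_m$ there is a run $u$ from the same profile, on the same interval, with $\|u-\hat u\|_*\le C_*\sum_j\theta_j$. The constant $C_*$ depends only on $\Omega$, $T$ and $d_*$.
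\end{proposition}
\begin{proof}See Appendix~\ref{app:glue}.\end{proof}

\subsection{Uniform approximation}

\begin{theorem}\label{thm:graph}
Let $\tilde\sigma:\cQ\to\R^{J-1}$ be Lipschitz continuous and $\epsilon>0$. There are $f\in\C_c^\infty(\R^J)^J$ and a classical solution $u$ of \eqref{RD}, with $u(0)\in\C^2(\cO)^J$ and $\partial_\nu u(0)=0$, such that $\|u-\Gamma(\tilde\sigma)\|_*<\epsilon$.
\end{theorem}
\begin{proof}
Set $\tilde\sigma(t)=\tilde\sigma(T)$ for $t>T$. We choose small numbers $\eta,\tau,\delta$ in this order, and $C$ is independent of them. By \eqref{semigroup}, the functions $\bar q(t)=S(\eta^2)\tilde\sigma(t)$ have gradient at most $C$. They therefore satisfy \eqref{osc} with $r=c\eta$ for a fixed small $c>0$. Fix $a\in\Omega_r$ and put $P(t)=\bar q(t)+H_a$. These are profiles, they are Lipschitz in $t$, and
\[
\|P-\tilde\sigma\|\le C\eta,\qquad\|\nabla P\|\le C,\qquad V:=1+\|\Delta P\|\max_nd_n<\infty.
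\]

We build a chain $\hat u$ in rounds, starting from $P(0)$ at $t_0=0$. Suppose that at time $t_j<T$ the current profile $q^j$ satisfies $\|q^j-P(s_j)\|<\delta$ for some $s_j\in[t_j-\delta,t_j]$. The first component of
\[
P^j(t)=\bS(t-t_j)P(s_j)+V(t-t_j)e_1
\]
has time derivative at least one. Hence Proposition~\ref{prop:hold} applies to $q^j$ if $\delta<\tau/3$. It gives a step that ends at a time $s_{j+1}\in{]t_j+\tau,t_j+2\tau]}$. During this step, both $\sigma$ and $P^j$ differ from $P$ by at most $CV\tau$, which is less than $\eta/24$ for small $\tau$. Proposition~\ref{prop:correct}, applied to $\bar q(s_{j+1})$, then gives a chain of cost less than $\delta$ that ends within $\delta$ of $P(s_{j+1})$. This completes the round. After at most $T/\tau+1$ rounds we reach a time in $[T,T+1]$.

By construction $\|\hat u-\Gamma(\tilde\sigma)\|\le C\eta$. On the holding intervals write
\[
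\hat u-\Gamma(\tilde\sigma)=\big(\Gamma(P^j)-\Gamma(\tilde\sigma)\big)+\big(\Gamma(\sigma)-\Gamma(P^j)\big)+\phi e_J.
\]
The first terms, taken together and extended by zero, have size at most $C\eta$ and spatial gradient at most $C$. By \eqref{bracket}, their seminorm is at most $C\eta|\log\eta|$. The second term has gradient at most $C\delta(t-t_j)^{-1/2}$, so the second and third terms contribute at most $C\delta$ per round. On a correction interval, $[\hat u]<\delta$ and $[\Gamma(\tilde\sigma)]\le C\sqrt\delta$. The heights add up to at most $C\delta/\tau$. Proposition~\ref{prop:glue} thus yields a run $u$ with
\[
\|u-\Gamma(\tilde\sigma)\|_*\le C\eta|\log\eta|+C\sqrt\delta/\tau<\epsilon.
\]
Finally, approximate its reaction term uniformly near the range of $u$ by elements of $\C_c^\infty$. By Gr\"onwall's lemma and \eqref{semigroup}, the solutions converge in $\C([0,T];\C^1(\cO))^J$, and hence in $\|\cdot\|_*$.
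\end{proof}

\section{Closure of the physically consistent trajectories}\label{sec:closure}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $D\in{]0,\infty[}^N$ be arbitrary.
\begin{enumerate}[label=\roman*)]
\item If $N\ge2$, the closure of $\mathcal{T}_{\mathrm{ctr}}$ in $\C([0,T];L^p(\Omega))^N$ is $\mathcal{B}_{\mathrm{ctr}}$.
\item If $N\ge4$, the closures of $\mathcal{T}_{\mathrm{dis}}$ and $\mathcal{T}_{\mathrm{con}}$ in this space are $\mathcal{B}_{\mathrm{dis}}$ and $\mathcal{B}_{\mathrm{con}}$.
\item If $N=3$, assertion ii) holds when the space is given the norm $\sup_t\|\cdot\|_{-1}$.
\end{enumerate}
In all cases it suffices to use strictly positive solutions $u$ and reaction terms in $\C_c^\infty({]0,\infty[}^N)^N$. If the limit $v$ is continuous on $\cQ$, one can achieve in addition that $u_n\to v_n$ uniformly for $n<N$ in i), and that $z_u\to z_v$ uniformly in ii) and iii).
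\end{theorem}

\begin{proof}
By Lemma~\ref{lem:easy}, we only have to approximate a smooth, strictly positive $v\in\mathcal{B}_\bullet$ with $\partial_\nu v=0$. The functions $G$ below matter only on a compact set and are cut off outside it.\\

\noindent\textit{Proof of i).} Take $J=N$ and $d_*=d_N$. Put $\lambda=v_N/(2\max v_N)$, and choose a smooth, positive, $1$-periodic function $G_0$ with $G_0(\lambda)=v_N$ on $\cQ$. For small $\epsilon>0$, let $\Psi$ be a Lipschitz function with $|\Psi(\xi)-\xi|\le1$ that is integer-valued outside $\mathbb{Z}+[0,\epsilon]$. Define
\[
\xi_k=v_1/\epsilon+\dist(kx_1,2\mathbb{Z}),\qquad \tilde\sigma=\big(\epsilon(\lambda+\Psi(\xi_k)),v_2,\dots,v_{N-1}\big),\qquad G(\sigma)=G_0(\sigma_1/\epsilon).
\]
Then $|\tilde\sigma_1-v_1|\le3\epsilon$, and $G(\tilde\sigma)=v_N$ unless $\xi_k\in\mathbb{Z}+[0,\epsilon]$. As $k\to\infty$, the function $\dist(kx_1,2\mathbb{Z})$ equidistributes in $[0,1]$. The measure of the exceptional set therefore tends to $\epsilon|\Omega|$, uniformly in $t$. Thus $\Gamma(\tilde\sigma)$ is positive and close to $v$ in the asserted sense. Apply Theorem~\ref{thm:graph}, and multiply $f$ by a cutoff that is supported in the open orthant and equals one on the range of $u$.\\

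\noindent\textit{Proof of ii) and iii).} Order the species so that $d_N$ is minimal. Take $J=N-1$ and $d_*=d_N$, and write
\[
u'=(u_1,\dots,u_J),\qquad\zeta(u')=\sum_{n\le J}d_nu_n,\qquad\Xi(u')=\sum_{n\le J}(d_n-d_N)u_n.
\]
The function $g_v=\Delta z_v-\partial_tw_v$ is non-negative, and zero in the conservation regime.

\textit{Step 1: The last species.} For Lipschitz $u'$ and bounded $g$ define
\begin{align*}
Z(u',g)(t)&=S(d_Nt)z_v(0)+\int_0^tS(d_N(t-s))\big(\partial_s\Xi(u')-d_Ng\big)\dx s\\
&=S(d_Nt)\big(z_v(0)-\Xi(u'(0))\big)+\Xi(u'(t))+d_N\K u'(t)-d_N\int_0^tS(d_N(t-s))g\dx s.
\end{align*}
The second form follows by integrating by parts in $s$. If $\partial_tw_u=\Delta z_u-g$ with Neumann conditions and $z_u(0)=z_v(0)$, then $z_u=Z(u',g)$, because $z_u=d_Nw_u+\Xi(u')$. In particular, $z_v=Z(v',g_v)$. The function $Z$ converges uniformly in each of the following situations:
\begin{enumerate}[label=\alph*)]
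\item $u'$ and $g$ converge weakly-$*$ in $L^\infty(Q_T)$, with $\partial_tu'$ bounded;
\item $u'$ converges in $\|\cdot\|_*$ and $g$ converges uniformly.
\end{enumerate}
Here a) follows from the first form and the compactness of the Duhamel operator, and b) follows from the second form.

\textit{Step 2: Finitely many values.} Take a Lipschitz partition of unity $(\lambda_m)$ on $\cQ$ with supports of diameter at most $h$, bounded overlap and derivatives of order $1/h$. Let $g^m$ be a value of $g_v$ on the support of $\lambda_m$, and let $v^m\in\R^J$ be any point within $h$ of a value of $v'$ there. As $h\to0$, we have $\sum\lambda_mg^m\to g_v$ and $\sum\lambda_mv^m\to v'$ uniformly. The time derivative $\sum\partial_t\lambda_m\,(v^m-v')$ of the latter sum stays bounded. By a), we can fix $h$ so small that $Z(\sum\lambda_mv^m,\sum\lambda_mg^m)$ is as close to $z_v$ as we wish, and that
\begin{equation}\label{room}
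\zeta(v^m)\le z_v-c\quad\text{on the support of }\lambda_m,\qquad c=\tfrac12d_N\min v_N.
\end{equation}

\textit{Step 3: A graph through these values.} We construct smooth functions $G$ and $R\ge0$ of $\sigma$, and Lipschitz arcs $\gamma_m:[0,1]\to{]0,\infty[}^J$ in the graph of $G$, such that for a common point $o$
\begin{equation}\label{star}
\gamma_m(0)=o,\qquad\gamma_m(1)=v^m,\qquad\zeta(\gamma_m)\le\zeta(v^m),\qquad R(v^m)=g^m.
\end{equation}
Here $R(u')$ stands for $R(\sigma)$. In the conservation regime we take $R=0$.

Let $N\ge4$. Fix $o>0$ with $o<\min v'$ componentwise, so that $o<v^m$ for small $h$. Since $J-1\ge2$, the $v^m$ can be chosen so that their projections $\sigma^m\in\R^{J-1}$ lie on distinct rays from the projection $\sigma^o$ of $o$. Take disjoint balls around the $\sigma^m$, each meeting only its own segment $[\sigma^o,\sigma^m]$. Outside the balls let $G=o_J$ and $R=0$. In the $m$-th ball let $o_J\le G\le G(\sigma^m)=v^m_J$ and $R(\sigma^m)=g^m$. The lifts of the segments to the graph satisfy \eqref{star}.

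Let $N=3$. Choose the $v^m$ with distinct values $\zeta(v^m)$, and let $G(\sigma)=\eta/\sigma$ with $0<\eta<\min_mv_1^mv_2^m$. The line $\zeta=\zeta(v^m)$ meets this hyperbola in two points, and $v^m$ is a convex combination of them. Replace $v^m$ by these two points, split $\lambda_m$ accordingly, and assign $g^m$ to both. This changes neither \eqref{room} nor the sums in Step 2. The new points are distinct, so $R$ can be prescribed at them. Let $o$ minimize $\zeta$ on the hyperbola, and let the arcs follow the hyperbola. Again \eqref{star} holds.

\textit{Step 4: Lamination.} Divide $[0,1]$ into consecutive intervals $I_m(t,x)$ of lengths $\lambda_m(t,x)$. For $\delta>0$ put
\[
W(t,x,\xi)=\gamma_m\big(\min\{1,\dist(\xi,\partial I_m(t,x))/\delta\}\big)\quad\text{for }\xi\in I_m(t,x),
\]
extended $1$-periodically in $\xi$. This function is Lipschitz, has values in the graph, and satisfies $\zeta(W)\le z_v-c$. Its mean in $\xi$ is
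\[
\overline W=\sum_m2\int_0^{\lambda_m/2}\gamma_m(\min\{1,\xi/\delta\})\dx\xi.
\]
As $\delta\to0$, it converges uniformly to $\sum\lambda_mv^m$, with $\partial_t\overline W$ bounded. The mean of $R(W)$ converges uniformly to $\sum\lambda_mg^m$.

Now fix a small $\delta$ and set $\tilde v(t,x)=W(t,x,kx_1)$. As $k\to\infty$, the functions $\tilde v$ and $R(\tilde v)$ converge weakly-$*$ to these two means, and $\partial_t\tilde v$ stays bounded. By a), used for both limits, $Z(\tilde v,R(\tilde v))$ is uniformly close to $z_v$. Moreover $\sup_t\|\tilde v-\overline W\|_{-1}\to0$, so $\tilde v$ is close to $v'$ in the norm of iii).

If $N\ge4$, then $|W-v'|\le Ch$ except for a set of $\xi\in[0,1]$ of measure at most $C\delta$. Hence
\[
\limsup_{k\to\infty}\ \sup_t\|\tilde v(t)-v'(t)\|_{L^p}^p\le C(h^p+\delta).
\]

\textit{Step 5: The system.} Theorem~\ref{thm:graph} gives a solution $u'$ for $J$ species, with reaction term $f'$, that is as close to $\tilde v$ in $\|\cdot\|_*$ as we wish. In particular $u'>0$. Define
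\[
f_N(u)=-\sum_{n\le J}f'_n(u')-R(u'),
\]
and let $u_N$ solve the corresponding equation, with the initial value determined by $z_u(0)=z_v(0)$. Then $z_u=Z(u',R(u'))$, which is uniformly close to $z_v$ by b). Since $d_Nu_N=z_u-\zeta(u')$ and $\zeta(\tilde v)\le z_v-c$, we obtain $u_N>0$. The same formula shows that $u_N$ is close to $v_N$ in the required norm. Finally, multiply $(f',f_N)$ by a non-negative scalar cutoff as in i). This preserves $\sum f_n\le0$, respectively $\sum f_n=0$, and makes $f$ quasipositive.
\end{proof}

\subsection{Consequences}

The modification of \cite{HM25} replaces $f_n$ by $\bar f_n=f_n+\chi^m(u_n)\max(-f_n,0)$. The transition function $\chi^m$ vanishes on $[2\epsilon_m,\infty[$, and $\epsilon_m\to0$. Denote by $\overline{\mathcal{F}}^m$ the class obtained in this way from a class $\mathcal{F}^m$ of Lipschitz functions.

\begin{corollary}[Learnable classes]\label{cor:learn}
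Let $N\ge2$. Suppose that on each compact set every smooth function is a uniform limit of a sequence $f^m\in\mathcal{F}^m$. Then for every $D$ and every $v\in\mathcal{B}_{\mathrm{ctr}}$ there are solutions $u^m$ of \eqref{RD} with reaction terms in $\overline{\mathcal{F}}^m$ such that $u^m\to v$ in $\C([0,T];L^p(\Omega))^N$.
\end{corollary}
\begin{proof}
Take $(f,u)$ from Theorem~\ref{thm:main} and a compact neighborhood of the range of $u$ in the open orthant. On it, $\bar f^m=f^m$ for large $m$, and $f^m\to f$ uniformly. By Gr\"onwall's lemma, the solutions with initial value $u(0)$ converge uniformly to $u$. Conclude by a diagonal argument.
\end{proof}

Thus the quality of the fit alone says nothing about $D$ in these classes. Conservation changes this. Call $D$ \textit{compatible} with $v$ if $v$ lies in the closure described in Theorem~\ref{thm:main}.

\begin{corollary}[Diffusion coefficients]\label{cor:D}
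Under mass control with $N\ge2$, every $D$ is compatible with every $v\in\mathcal{B}_{\mathrm{ctr}}$. Under conservation with $N\ge3$, let $D^\dagger$ be compatible with $v$. Then $D$ is compatible with $v$ if and only if $\sum_n(d_n-d_n^\dagger)v_n(t)$ is spatially constant for every $t$.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:main}~i). For the second, subtract the two identities \eqref{balance}, and use that the kernel of the Neumann Laplacian consists of the constants.
\end{proof}

The set $\mathcal{B}_{\mathrm{con}}$ contains the non-negative classical solutions of all mass-conserving systems whose reactions depend on $(t,x,u)$. Since $z_v$ is comparable to $|v|$, the next result says that excluding such reactions gains nothing for estimates that are uniform in $f$.

\begin{corollary}[A priori estimates]\label{cor:apriori}
Let $N\ge3$, $1\le q_1,q_2\le\infty$ and $C>0$. If
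\[
\|z_v\|_{L^{q_1}(Q_T)}\le C\|z_v(0)\|_{L^{q_2}(\Omega)}
\]
holds for all $v\in\mathcal{T}_{\mathrm{con}}$, then it holds for all continuous $v\in\mathcal{B}_{\mathrm{con}}$. The same is true for dissipation.
\end{corollary}
\begin{proof}
In Theorem~\ref{thm:main}, $z_u\to z_v$ uniformly on $\cQ$.
\end{proof}

\subsection{Limitations}

\emph{Number of species and topology.} We do not know whether ii) holds for $N=3$, whether iii) holds for $N=2$, or whether all species can be approximated uniformly. For $N=1$ uniform approximation is impossible. Indeed, by the comparison principle, $u(0)<c<u(t_1)$ forces $f(c)>0$, while $u(t_1)>c>u(t_2)$ with $t_2>t_1$ forces $f(c)<0$. Approximation in $L^p$ for $N=1$ is left open.\\

\noindent\emph{Size of the reaction terms.} The initial state is approximated and not prescribed, and we give no bound on $f$ in terms of the accuracy. Some growth is unavoidable, since bounded solutions whose reaction terms are bounded in $W^{1,\infty}_{loc}$ can only converge to solutions of \eqref{RD}. In particular, there is no conflict with the convergence theorem of \cite{HM25}, whose regularizer controls the Lipschitz constant.

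\section{Conclusions}

From four species on, the only properties of physically consistent RD systems that are stable under small $L^p$ errors are non-negativity and the linear mass balance. Under mass control alone, only non-negativity remains, already for two species. Any further conclusion from noisy data, about the diffusion coefficients or about the validity of the model, therefore needs additional prior information on $f$, such as the Lipschitz regularization in \cite{HM25}. Natural next questions are the cases of two and three species, several simultaneous conservation laws, and the best accuracy attainable with a given Lipschitz constant.

\appendix
\section{Proofs deferred from Subsection~\ref{subsec:steps}}\label{app:proofs}

We turn runs into steps by the following observation.

\begin{lemma}\label{lem:stop}
Let $u$ be a run on $[0,\tau_2]$ with $\max_{[0,\tau_2]\times\cO}\phi>\max_{[0,\tau_1]\times\cO}\phi$. Then its restriction to $[0,\tau]$ is a step for some $\tau\in{]\tau_1,\tau_2]}$.
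\end{lemma}
\begin{proof}
Let $(\tau,x^*)$ maximize $\phi-\epsilon t$. For small $\epsilon>0$ we have $\tau>\tau_1$. Moreover, $\partial_t\phi(\tau,x^*)\ge\epsilon$, and $\phi\le\phi(\tau,x^*)$ for $t\le\tau$.
\end{proof}

\subsection{Holding property}\label{app:hold}

\begin{proof}[Proof of Proposition~\ref{prop:hold}]
Let $Y=2+\tanh$. For small $\kappa>0$ take the reaction term $\big(Ve_1,\kappa^{-2}(\kappa Y(\sigma_1)-\phi)\big)$, with $\phi$ truncated to $[-4\kappa,4\kappa]$. Since $q$ is a profile, $(\partial_t-\Delta)G(\sigma)$ and $(\partial_t-\Delta)Y(\sigma_1)$ are bounded. The maximum principle gives
\[
\phi=\kappa\big(1-e^{-t/\kappa^2}\big)\big(Y(\sigma_1)+O(\kappa)\big)\quad\text{on }[0,2\tau]\times\cO.
\]
So we have a run, and Lemma~\ref{lem:stop} applies because $Y$ is strictly increasing. Since $\|\phi\|\le4\kappa$ and $\|\nabla\phi\|\le C/\kappa$, \eqref{bracket} gives $[\phi]\to0$ as $\kappa\to0$.
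\end{proof}

\subsection{Correction property}\label{app:correct}

For $q^0,q^1\in X$ and an open set $\mathcal{U}\subset X$, we write $q^0\rightsquigarrow q^1$ \textit{in} $\mathcal{U}$ if the following holds. For each $\epsilon>0$ there is $\delta>0$ such that from every profile within $\delta$ of $q^0$ there is a chain of cost less than $\epsilon$, with $\sigma(t)\in\mathcal{U}$ throughout, that ends within $\epsilon$ of $q^1$. This relation is transitive and closed in $q^1$.

A level $c$ is \textit{regular} for $q\in X$ if $\{q_1\ge c\}$ is non-empty and is the closure of $\{q_1>c\}$. A level below $\max q_1$ that is not regular is the value of a local maximum, so there are at most countably many such levels. The geodesic distance in $\cO$ is the infimum of the lengths of paths in $\cO$.

\begin{lemma}[Fronts]\label{lem:front}
Let $c$ be regular for $q^0\in X$, and let $\rho$ be the geodesic distance to $A=\{q_1^0\ge c\}$. Let $\alpha$ be a smooth vector field on $\R^{J-1}$, compactly supported in $\{\sigma_1<c\}$, with flow $\Phi^\alpha$. Put
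\[
q^s(x)=\Phi^\alpha_{(s-\rho(x))_+}\big(q^0(x)\big).
\]
Then for every $s_0>0$ we have $q^0\rightsquigarrow q^{s_0}$ in each open set containing $\{q^s:0\le s\le s_0\}$.
\end{lemma}

\begin{proof}
We let a fast front in $\phi$ start from $A$ and switch on $\alpha$ behind it.

\textit{Step 1: Parameters.} Fix a small accuracy $\gamma>0$. Constants $C$ do not depend on $\gamma$ or on anything chosen after it. Let $\alpha=0$ for $\sigma_1\ge c_-$, where $c_-<c$. Choose $0<\delta<\gamma$ and a finite set $A'\subset\Omega$ such that every point of $A$ is within geodesic distance $\gamma$ of $A'$, and
\begin{equation}\label{delta}
q_1^0\ge c+3\delta\ \text{ on }A',\qquad\max(q_1^0,c_-)+(s_0+3)\delta<c\ \text{ on }\{\rho\ge\gamma\}.
\end{equation}
This is possible because $c$ is regular. Let $q$ be any profile within $\delta$ of $q^0$.

Put $\Theta(\sigma_1)=\tanh((\sigma_1-c)_+)$ and $k_d=\frac14|B(0,1)|(4\pi)^{-d/2}$. Choose $M\geq 1$ so large that, with $\vartheta=e^{-2M}/4$,
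\begin{equation}\label{M}
k_dM^{-d/2}e^{-((1-\gamma)M+1)^2/M}\ge3e^{-M},\qquad\Theta(c+\delta)\ge2\vartheta.
\end{equation}
Let $F(y)=\min\{|y-2\vartheta|-\vartheta,\ 2-3\vartheta-y\}$ on $[-1,4]$, extended by constants. Let $\omega:\R\to[0,1]$ be Lipschitz, zero for $y\le3\vartheta$ and one for $y\ge4\vartheta$. For small $\ell>0$ we use the variables $y=\phi/\sqrt\ell$ and $s=2t/\ell$, and the reaction term
\[
f=\Big(\tfrac2\ell\big(\delta e_1+\omega(y)\alpha(\sigma)\big),\ \ell^{-3/2}\big(F(y)+\Theta(\sigma_1)\big)\Big).
\]
We consider the solution from $\Gamma(q)$ for $0\le s\le s_0+\gamma$. The symbols $o$ and $O$ refer to $\ell\to0$ with everything else fixed, uniformly in $(s,x)$.

\textit{Step 2: A scalar equation for $y$.} Duhamel's formula and \eqref{semigroup} give $\nabla\sigma=O(\ell^{-1/2})$ and $\nabla u_J=O(\ell^{-1})$. The source term for $\sigma$ thus has size $O(\ell^{-1})$ and gradient $O(\ell^{-3})$. The first bound in \eqref{bracket}, with $d_n$ in place of $d_*$, shows that $\Delta\sigma$ and $\partial_t\sigma$ are $O(\ell^{-1}|\log\ell|)$. The same then holds for $(\partial_t-\Delta)G(\sigma)$. Consequently
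\begin{equation}\label{yeq}
\partial_ty-\Delta y=\ell^{-2}\big(F(y)+\Theta(\sigma_1)+o(1)\big),\qquad\partial_\nu y=0,\qquad y(0)=0.
\end{equation}
Since $F(0)>0$ and $F(3)+1<0$, we get $0<y\le3$ for $t>0$. In particular, the solution is a run.

\textit{Step 3: The source of the front.} We claim that
\begin{equation}\label{sigma1}
\sigma_1\le\max(q_1,c_-)+\delta s+o(1)\ \text{ on }\cO,\qquad\sigma_1\ge q_1+\delta s-o(1)\ \text{ on }\{q_1\ge c_-\}.
\end{equation}
For the first bound, compare with $S(d_1t)\max(q_1,c_-)+\delta s$, above which $\alpha$ vanishes. For the second, let $\lambda\ge c_-$ and $\psi=(\lambda+\delta s-\sigma_1)_+$. Then $|\alpha(\sigma)|\le C\psi$, and hence $\psi\le e^{Cs}S(d_1t)(\lambda-q_1)_+$. Evaluate this at $x$ with $\lambda=q_1(x)$.

By \eqref{delta}--\eqref{sigma1}, $\Theta(\sigma_1)=0$ on $\{\rho\ge\gamma\}$, and $\Theta(\sigma_1)\ge2\vartheta$ on fixed balls around the points of $A'$.

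Suppose that $\Theta(\sigma_1)\ge\Theta_1\ge2\vartheta$ on a cylinder ${]s_1,s_2]}\times B$, where $B\subset\Omega$ is an open ball. Then
\begin{equation}\label{relax}
y\ge y_1-o(1)\ \text{ on its compact subsets},\qquad y_1=2-3\vartheta+\Theta_1.
\end{equation}
Indeed, $F(y)+\Theta_1\ge\frac\vartheta3(y_1-y)$ on $[0,y_1]$. For fixed $\epsilon,L>0$ and small $\ell$, the function $y_1-\epsilon-L(|x-x'|^2+s'-s)$ is therefore a subsolution of \eqref{yeq} for $s\le s'$ wherever it is positive. For large $L$ it is negative on the parabolic boundary. Evaluate at $(s',x')$.

\textit{Step 4: Upper bound for the front.} There is $\tilde\rho\in\C^2(\cO)$ with $\partial_\nu\tilde\rho=0$, $|\nabla\tilde\rho|\le1$ and $|\tilde\rho-\rho|\le\gamma$. To obtain it, take a smooth map $\cO\to\Omega$ that pushes a thin boundary layer inward along the normals and is constant on them near $\partial\Omega$. The norm of its derivative can be kept below any number larger than one. Compose a mollification of $\rho$ with this map and divide by that number.

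The function $E=\exp\big(((1+\gamma)s+3\gamma-\tilde\rho)/\ell\big)$ satisfies $\partial_tE-\Delta E\ge\ell^{-2}E$ for small $\ell$, and $E>3$ on $\{\rho\le\gamma\}$. On $\{\rho>\gamma\}$, the function $y-2\vartheta$ satisfies the opposite inequality wherever it is positive. Hence $y\le2\vartheta+E$, and so $\omega(y)=0$ where $\rho\ge s+C\gamma$.

\textit{Step 5: Lower bound for the front.} Suppose that $y(t)\ge e^{-M}$ on $B=B(x,\ell)\cap\Omega$ for some $x\in\cO$. Where $y\le1$, we have $\partial_ty-\Delta y\ge\ell^{-2}(y-4\vartheta)$. Therefore
\[
y(t+t')\ge e^{t'/\ell^2-M}S(t')1_B-4\vartheta\big(e^{t'/\ell^2}-1\big)\qquad\text{for }0\le t'\le M\ell^2,
\]
because the right-hand side solves the corresponding equation and is at most one. For small $\ell$ we have $|B|\ge\frac14|B(x,\ell)|$. Lemma~\ref{lem:lower} and \eqref{M} then give
\[
y(t+M\ell^2,x')\ge3e^{-M}-o(1)-e^{-M}\ge e^{-M}\qquad\text{if }|x'-x|\le(2(1-\gamma)M+1)\ell.
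\]
So while $s$ advances by $2M\ell$, the center of the ball can be moved within $\cO$ by any distance up to $2(1-\gamma)M\ell$. By \eqref{relax}, we may start at any point of $A'$ and at any time $s\ge\gamma$. Following paths in $\cO$, we find $y\ge e^{-M}\ge4\vartheta$ where $\rho\le s-C\gamma$. Together with Step 4, this proves
\begin{equation}\label{switch}
\omega(y)=1_{\{s>\rho\}}\qquad\text{wherever }|s-\rho|\ge C\gamma.
\end{equation}

\textit{Step 6: The effect on $\sigma$.} In the variable $s$,
\begin{align*}
\sigma(s)&=\bS(\ell s/2)q+\int_0^s\bS(\ell(s-s')/2)\big(\delta e_1+\omega(y)\alpha(\sigma)\big)(s')\dx s',\\
q^s&=q^0+\int_0^s1_{\{s'>\rho\}}\alpha(q^{s'})\dx s'.
\end{align*}
Fix $x$. The heat kernels concentrate at $x$ as $\ell\to0$. For all $s'$ outside an interval of length $C\gamma$, \eqref{switch} gives $\omega(y)=1_{\{s'>\rho(x)\}}$ within distance $\gamma$ of $x$. Hence
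\[
\|\sigma(s)-q^s\|\le C\gamma+o(1)+C\int_0^s\|\sigma(s')-q^{s'}\|\dx s',
\]
and Gr\"onwall's lemma gives $\|\sigma(s)-q^s\|\le C\gamma$ for small $\ell$.

\textit{Step 7: Stopping and cost.} Let $m=\max q_1$. By \eqref{yeq} and \eqref{sigma1}, $y\le2-3\vartheta+\Theta(m+\delta s_0)+o(1)$ for $s\le s_0$. Apply \eqref{relax} for $s>s_0+2\gamma/3$ on a ball where $q_1>m-\delta\gamma/4$. It shows that $\max y\ge2-3\vartheta+\Theta(m+\delta s_0+\delta\gamma/3)-o(1)$ at $s=s_0+\gamma$. By Lemma~\ref{lem:stop}, we obtain a step that ends at some $s\in{]s_0,s_0+\gamma]}$.

Its duration is $O(\ell)$, its height is at most $3\sqrt\ell$, and $[\phi]=O(\sqrt\ell\,|\log\ell|)$. To bound $\nabla\sigma(t)$, apply Duhamel's formula on $[t-h,t]$ with $h=\gamma\ell$, or on $[0,t]$ if $t<h$. The $q^s$ form a compact subset of $X$, so $\sqrt h\,\|\nabla\bS(h)q^s\|=o(1)$. With Step 6 this gives
\[
\|\nabla\sigma(t)\|\le C\gamma/\sqrt h+C\sqrt h/\ell+o(\ell^{-1/2})\le C\sqrt{\gamma/\ell}.
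\]
Thus $[\Gamma(\sigma)]\le C\sqrt\gamma$ by \eqref{bracket}. Since $\gamma$ was arbitrary, the lemma follows.
\end{proof}

Several fronts can be combined to produce arbitrary increments wherever their arrival times determine the position.

\begin{lemma}\label{lem:algebra}
Let $c_0<\dots<c_d$ be regular for $q\in X$. Let $\rho_i$ be the geodesic distance to $\{q_1\ge c_i\}$, and $\rho=(\rho_0,\dots,\rho_d)$. Let $E\subset\cO$ be compact, and assume that
\begin{equation}\label{separate}
x\in E,\quad x'\in\cO,\quad\rho(x)=\rho(x')\quad\Longrightarrow\quad x=x'.
\end{equation}
Let $h\in X$ vanish outside $E$, with $q_1<c_0$ and $q_1+h_1<c_0$ on $E$. Then $q\rightsquigarrow q+h$ in every open set containing the segment $[q,q+h]$.
\end{lemma}

\begin{proof}
Choose $\epsilon>0$ with $\rho_0\ge2\epsilon$ on $E$, and put $k=\min\{1,(\rho_0/\epsilon-1)_+\}$. The values of the functions in $[q,q+h]$ on $\{\rho_0\ge\epsilon\}$ form a compact subset of $\{\sigma_1<c_0\}$. Let $\chi\in\C_c^\infty(\{\sigma_1<c_0\})$ equal one near this subset.

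A flow supported in $\{\sigma_1<c_0\}$ changes neither the $\rho_i$ nor the regularity of the $c_i$. So Lemma~\ref{lem:front} can be applied repeatedly, with real multiples of one field $\alpha$. In this way we can apply $\Phi^\alpha_{g(x)}$ at each point $x$, for any $g$ in the linear span of the functions $(s-\rho_i)_+$. This span contains $1$, the $\rho_i$ and $k$.

For $\xi\in\R^{d+1}$ and $b\in\R^{J-1}$, let $\alpha(\sigma)=\chi(\sigma)\sigma$ and $\alpha'(\sigma)=\chi(\sigma)b$. Apply $\Phi^\alpha_{-\xi\cdot\rho}$, then $\Phi^{\alpha'}_k$, then $\Phi^\alpha_{\xi\cdot\rho}$, starting from some $\tilde q$ that is near the segment and equals $q$ on $\{\rho_0\le\epsilon\}$. If $\xi$ and $b$ are small, all intermediate states are near $\tilde q$. On $\{\rho_0\le\epsilon\}$ the first and third maps cancel. Elsewhere $\chi=1$ along the way. Therefore
\[
\tilde q\rightsquigarrow\tilde q+k\,e^{\xi\cdot\rho}\,b.
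\]

By \eqref{separate}, $h$ is constant on the fibers of $\rho$, so it is a continuous function of $\rho$. Polynomials in $\rho$ are limits of difference quotients of $e^{\xi\cdot\rho}$ at $\xi=0$. By the Weierstrass theorem, $h=kh$ is thus a uniform limit of finite sums $k\sum_je^{\xi_j\cdot\rho}b_j$ with arbitrarily small $\xi_j$. Add such a sum in $n$ rounds, using $b_j/n$ in each. For large $n$ all states stay near the segment. The claim follows since $\rightsquigarrow$ is transitive and closed.
\end{proof}

We now define the bump $H$. Fix closed balls $B_i=\overline B(a_i,r_i)$, $0\le i\le d$, with affinely independent centers, such that $B_0\subset B(0,1)$ and $B_{i+1}$ lies in the interior of $B_i$. Let $B_i^\mu=\overline B(a_i,r_i+\mu)$, where $\mu>0$ is small and depends only on these balls. Set $H=\sum_iH^i$, with $H^i$ smooth and $1_{B_i}\le H^i\le1_{B_i^\mu}$. Then
\begin{equation}\label{levels}
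B_i\subset\{H\ge\lambda\}\subset B_i^\mu\qquad\text{for }i<\lambda<i+1.
\end{equation}
Call $q\in X$ \textit{flat} if $|q_1(x)-q_1(x')|<\eta/8$ whenever $|x-x'|\le50r$. Call $b\in\cO$ \textit{visible} from $a\in\Omega_r$ if $4r\le|b-a|\le14r$ and $\cO$ contains every segment from $\overline B(a,r)$ to $\overline B(b,2r)\cap\cO$.

\begin{lemma}\label{lem:bump}
Let $\mu$ and then $r$ be sufficiently small. Let $q$ be flat and $b$ visible from $a$. Suppose that $h,h'\in X$ vanish outside $E=\overline B(b,r)\cap\cO$ and satisfy $h_1,h_1'\le\eta/4$. Then
\[
q+H_a+h\rightsquigarrow q+H_a+h'
\]
in every open set containing the segment between these functions. The same holds with $-H_a$ in place of $H_a$ if instead $h_1,h_1'\ge-\eta/4$.
\end{lemma}

\begin{proof}
The second statement follows from the first by the reflection $\sigma_1\mapsto-\sigma_1$, since $G$ is arbitrary.

Choose regular levels $c_i$ for $q+H_a$ with $|c_i-q_1(a)-(i+\frac12)\eta|<\eta/8$. Let $A_i$ be the corresponding superlevel sets. By flatness and \eqref{levels}, the set $A_i'=A_i\cap B(a,50r)$ satisfies
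\begin{equation}\label{squeeze}
a+rB_i\subset A_i'\subset a+rB_i^\mu.
\end{equation}
On $E$ we have $H_a=0$ and $q_1+\eta/4<c_0$, so adding $h$ or $h'$ does not affect these levels. By Lemma~\ref{lem:algebra}, it remains to verify \eqref{separate}.

Put $Y_i(x)=|x-a-ra_i|$. The function $Y_i^2-Y_0^2$ is affine with gradient $2r(a_0-a_i)$. Hence
\begin{equation}\label{trilat}
|x-x'|\le C|Y(x)-Y(x')|\qquad\text{for }x,x'\in\overline B(a,17r),
\end{equation}
where $C$ does not depend on $\mu$ or $r$.

Let $x\in E$ and $\rho(x')=\rho(x)$. Then $0<\rho_i(x')\le16r$ for all $i$. So $q_1(x')<c_0$, and some $x''\in A_d$ lies within $16r$ of $x'$. If $x''\notin B(a,r)$, then $q_1(x'')\ge c_d>c_0+3\eta/4$, which contradicts flatness. Thus $|x'-a|\le17r$, and the points of $A_i$ nearest to $x$ or $x'$ lie in $A_i'$.

For small $r$, geodesic and Euclidean distances in $B(a,50r)\cap\cO$ differ by at most $\mu r$. By \eqref{squeeze}, $|\rho_i-Y_i+rr_i|\le2\mu r$ at both $x$ and $x'$. Now \eqref{trilat} gives $|x-x'|\le C\mu r<r$. So both points lie in $\overline B(b,2r)\cap\cO$, where $\rho_i=\dist(\cdot,A_i')$ by visibility.

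Let $\xi\in\overline B(b,2r)$, and let $\xi'\in A_i'$ be nearest to $\xi$. By \eqref{squeeze}, $|\xi-\xi'|+Y_i(\xi')\le Y_i(\xi)+\mu r$, and also $|\xi-\xi'|\ge r$. The cosine of the angle between $\xi-\xi'$ and $\nabla Y_i(\xi)$ is therefore at least $1-\mu$. It follows that $\dist(\cdot,A_i')-Y_i$ is $\sqrt{2\mu}$-Lipschitz on the ball $\overline B(b,2r)$. Then \eqref{trilat} gives $|x-x'|\le C\sqrt\mu\,|x-x'|$, and $x=x'$ for small $\mu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:correct}]
Take $r$ so small that $\Omega_r$ is connected and has diameter greater than $12r$. Then each $a\in\Omega_r$ has a point $b\in\Omega_r$ at distance $6r$. Two points of $\Omega_r$ whose distance lies in $[4r,8r]$ are visible from each other. For flat $q$ and $a'\in\Omega_r$ with $|a'-a|\le r$, Lemma~\ref{lem:bump} therefore gives
\[
q+H_a\rightsquigarrow q+H_a-H_b\rightsquigarrow q-H_b\rightsquigarrow q-H_b+H_{a'}\rightsquigarrow q+H_{a'}.
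\]
By connectedness, the bump can be moved to any point of $\Omega_r$.

Next, every $b\in\cO$ is visible from some point of $\Omega_r$. For $b\in\Omega_r$ we have just seen this. Otherwise take $b-14r\nu$, where $\nu$ is the outer normal at the boundary point nearest to $b$. For small $r$, the set $\cO$ is locally the epigraph in direction $-\nu$ of a function of slope at most one. The segments in question rise by at least $11r$ and move sideways by at most $3r$, so they stay in $\cO$.

Write the given profile as $q+H_a$ with $\|q-\bar q\|<\eta/24$. Take a finite partition of unity $(\chi_j)$ on $\cO$ subordinate to balls $B(b_j,r)$ with $b_j\in\cO$, and put
\[
q^j=q+(\chi_1+\dots+\chi_j)(\bar q-q).
\]
Every $q^j$ is within $\eta/24$ of $\bar q$, and hence flat by \eqref{osc}. For each $j$, move the bump to a point from which $b_j$ is visible, and change $q^{j-1}$ into $q^j$ by Lemma~\ref{lem:bump}. At the end, move the bump back to $a$. All segments used lie in the open ball of radius $(d+2)\eta$ around $\bar q$. Hence $q+H_a\rightsquigarrow\bar q+H_a$ in that ball.
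\end{proof}

\subsection{Gluing property}\label{app:glue}

We place a very strong source just above the height of a step. Once the state enters this layer at one point, it crosses the layer everywhere, because an $H^1$ function on a connected domain cannot jump.

\begin{proof}[Proof of Proposition~\ref{prop:glue}]
We use backward induction on the steps. It suffices to join a step $u^1$ of height $\theta$ to a run $u^2$ that starts from its final profile, with error at most $C_*\theta$. Shift time so that $u^1$ ends at $t=0$ and $u^2$ is defined on $[0,\tau]$. Let $f^1,f^2$ be their reaction terms.

\textit{Step 1: Construction.} Choose a bounded Lipschitz $f$ that equals $f^1$ on $\{\phi\le\theta\}$ and $f^2(\cdot-2\theta e_J)$ on $\{\phi\ge2\theta\}$. Let $\beta\geq 0$ be Lipschitz and positive exactly on $]\theta,2\theta[$. For $\Lambda>0$, the step $u^1$ solves \eqref{RD} with reaction term $f+\Lambda\beta(\phi)e_J$. Let $u^\Lambda$ be its continuation. For $t\ge0$ write
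\[
u^\Lambda=U^\Lambda+\psi^\Lambda e_J,\qquad\psi^\Lambda(t)=\int_0^tS(t-s)\mu^\Lambda(s)\dx s,\qquad\mu^\Lambda=\Lambda\beta(\psi^\Lambda+h^\Lambda),\qquad h^\Lambda=\phi(U^\Lambda).
\]
Then $\partial_tU^\Lambda-D\Delta U^\Lambda=f(u^\Lambda)$ and $U^\Lambda(0)=u^1(0)$. So $(U^\Lambda)$ is precompact in $\C([0,\tau];\C^1(\cO))^J$.

Decompose $\bar u=u^2+2\theta e_J$ in the same way:
\[
\bar u=\bar U+\bar\psi e_J,\qquad\bar\psi(t)=S(t)\big(2\theta-\phi(u^1(0))\big),\qquad\bar h=\phi(\bar U).
\]
Then $\partial_t\bar U-D\Delta\bar U=f(\bar u)$, $\bar U(0)=u^1(0)$ and $\bar\psi+\bar h\ge2\theta$. The source $\mu^\Lambda$ vanishes where $\psi^\Lambda+h^\Lambda\ge2\theta$. Hence the maximum principle gives
\begin{equation}\label{psiup}
0\le\psi^\Lambda(t)\le\bar\psi(t)+\sup_{s\le t}\|h^\Lambda(s)-\bar h(s)\|.
\end{equation}

\textit{Step 2: A dichotomy.} By \eqref{psiup}, $\psi^\Lambda$ is bounded uniformly in $\Lambda$. Therefore
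\[
\iint\mu^\Lambda=\int_\Omega\psi^\Lambda(\tau)\le C,\qquad\iint|\nabla\psi^\Lambda|^2\le\iint\mu^\Lambda\psi^\Lambda\le C.
\]
By Theorem~\ref{th:simon} we may assume, along a sequence $\Lambda\to\infty$, that $U^\Lambda\to U$ and that $\psi^\Lambda\to\psi\in L^2(0,\tau;H^1(\Omega))$ almost everywhere. For $s<t$ outside a null set we then have $\psi^\Lambda(s)\to\psi(s)$ in $L^2(\Omega)$ and $\psi(t)\ge S(t-s)\psi(s)$.

Put $h=\phi(U)$ and $u=U+\psi e_J$. The function $U$ satisfies Duhamel's formula with source $f(u)$. The bound on $\mu^\Lambda$ gives $\beta(\psi+h)=0$ almost everywhere. For almost every $t$, the truncation of $\psi(t)+h(t)$ to $[\theta,2\theta]$ is thus a two-valued $H^1$ function, and hence constant. So either $\psi(t)+h(t)\le\theta$ on $\Omega$, or $\psi(t)+h(t)\ge2\theta$ on $\Omega$.

\textit{Step 3: The switch is immediate.} Suppose that the first alternative holds for almost all $t$ in some interval $]0,t_0[$. Then $0\le\psi\le\theta-h$ there, and in particular $h\le\theta$. Let $x^*$ be the point in the definition of the step $u^1$. Since $h(0,x^*)=\theta$, the function $u(t,x)$ tends to $u^1(0,x^*)$ as $(t,x)\to(0,x^*)$ outside a null set. Duhamel's formula now gives
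\[
U(t,x^*)=u^1(0,x^*)+t\,\big(D\Delta u^1+f^1(u^1)\big)(0,x^*)+o(t).
\]
Hence $h(t,x^*)=\theta+t\,\partial_t\phi(u^1)(0,x^*)+o(t)>\theta$ for small $t$, which is a contradiction.

The second alternative therefore holds on a set of positive measure in every interval $]0,t_0[$. Letting $s\to0$ through such times, we get
\[
\psi(t)\ge S(t-s)(2\theta-h(s))\to\bar\psi(t).
\]
Together with \eqref{psiup}, this yields $\|u(t)-\bar u(t)\|\le C\sup_{s\le t}\|U(s)-\bar U(s)\|$ for almost every $t$. Since $f$ is Lipschitz, Gr\"onwall's lemma gives $U=\bar U$ and $\psi=\bar\psi$.

\textit{Step 4: Conclusion.} We check that $\phi(u^\Lambda)=\psi^\Lambda+h^\Lambda>0$ for large $\Lambda$. Since $\bar h(0)>0$, there is $s>0$ with $\bar h>0$ on $[0,2s]$ and $\psi^\Lambda(s)\to\bar\psi(s)$ in $L^2(\Omega)$. This settles $t\le2s$. For $t\ge2s$ we have $\psi^\Lambda(t)\ge S(t-s)\psi^\Lambda(s)\to\bar\psi(t)$ uniformly, and $\bar\psi+\bar h\ge2\theta$. So $u^\Lambda$ is a run.

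The error vanishes for $t<0$. For $t>0$ it equals
\[
u^\Lambda-u^2=(U^\Lambda-\bar U)+(\psi^\Lambda-\bar\psi+2\theta)e_J.
\]
The first term tends to zero in $\C([0,\tau];\C^1(\cO))^J$, and hence in $\|\cdot\|_*$. For the second, $0\le\bar\psi\le2\theta$, and $0\le\psi^\Lambda\le3\theta$ for large $\Lambda$. The operator $\K$ annihilates constants, and Duhamel's formula for $\partial_t-d_*\Delta$ gives
\[
\K(\bar\psi e_J)=\bar\psi-S(d_*t)\bar\psi(0),\qquad\K(\psi^\Lambda e_J)=\psi^\Lambda-\int_0^tS(d_*(t-s))\mu^\Lambda(s)\dx s.
\]
Since $\mu^\Lambda\ge0$ and $d_*\le1$, the last integral lies between $0$ and $C_H\psi^\Lambda$ by \eqref{harnack}. The error is thus at most $C_*\theta$ for large $\Lambda$, with $C_*$ depending only on $C_H$.
\end{proof}

\section{Auxiliary results}\label{app:heat}

Let $K_t(x,x')$ be the kernel of $S(t)$. All estimates below refer to a bounded range of $t>0$, on which the constants may depend.

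\begin{theorem}[Gaussian bounds \cite{EI70} and Harnack inequality \cite{GS11}]
For $j=0,1,2$ we have $|\nabla_x^jK_t(x,x')|\le Ct^{-(d+j)/2}e^{-|x-x'|^2/(Ct)}$. For each $0<\lambda\le1$ there is $C_H$ such that
\begin{equation}\label{harnack}
S(\lambda t)g\le C_HS(t)g\qquad\text{for all }g\ge0.
\end{equation}
\end{theorem}

Since $S(t)1=1$, the Gaussian bounds give, for $j=1,2$,
\begin{equation}\label{semigroup}
\|\nabla^jS(t)g\|\le Ct^{-j/2}\min\big\{\|g\|,\sqrt t\,\|\nabla g\|\big\},\qquad\|S(t)g-g\|\le C\sqrt t\,\|\nabla g\|.
\end{equation}
We also use two standard regularity facts \cite{Lun95}. The Duhamel operator $g\mapsto\int_0^tS(t-s)g(s)\dx s$ is compact from $L^\infty(Q_T)$ to $\C([0,T];\C^1(\cO))$. For Lipschitz $f$ and $\C^2$ initial data satisfying the Neumann condition, the solution of \eqref{RD} belongs to $\C^1([0,T];\C(\cO))$, and $u(t)\in\C^2(\cO)$ for all $t$.

\begin{theorem}[Special case of {\cite[Corollary 4]{Sim87}}]\label{th:simon}
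A set that is bounded in $L^2(0,\tau;H^1(\Omega))$, and whose time derivatives are bounded in $L^1(0,\tau;H^m(\Omega)')$ for some $m$, is precompact in $L^2({]0,\tau[}\times\Omega)$.
\end{theorem}

\begin{lemma}\label{lem:lower}
Let $K_t^0(x)=(4\pi t)^{-d/2}e^{-|x|^2/4t}$. For every measurable $B\subset\Omega$,
\[
S(t)1_B\ge K_t^0*1_B-C\sqrt t\qquad\text{on }\cO,
\]
with $C$ independent of $B$.
\end{lemma}
\begin{proof}
Put $\psi=K_t^0*1_B$. For $x\in\partial\Omega$ and $x'\in\Omega$ we have $(x'-x)\cdot\nu(x)\le C|x-x'|^2$. Hence
\[
\partial_\nu\psi(t,x)=\int_B\frac{(x'-x)\cdot\nu(x)}{2t}K_t^0(x-x')\dx x'\le C.
\]
By Green's formula and the Gaussian bound,
\[
\psi(t)-S(t)1_B=\int_0^t\!\!\int_{\partial\Omega}K_{t-s}\,\partial_\nu\psi(s)\le C\int_0^t(t-s)^{-1/2}\dx s\le C\sqrt t.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AHN23} C.~Aarset, M.~Holler and T.~T.~N. Nguyen. Learning-informed parameter identification in nonlinear time-dependent PDEs. \textit{Appl. Math. Optim.} 88, 2023.
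\bibitem{Abe00} H.~Abelson et al. Amorphous computing. \textit{Comm. ACM} 43, 2000.
\bibitem{AS05} A.~A. Agrachev and A.~V. Sarychev. Navier--Stokes equations: controllability by means of low modes forcing. \textit{J. Math. Fluid Mech.} 7, 2005.
\bibitem{AW78} D.~G. Aronson and H.~F. Weinberger. Multidimensional nonlinear diffusion arising in population genetics. \textit{Adv. Math.} 30, 1978.
\bibitem{CR26} J.~Cotler and J.~Rubinfien. Turing's equations are Turing universal. arXiv:2612.19500, 2026.
\bibitem{EI70} S.~D. Eidel'man and S.~D. Ivasishen. Investigation of the Green matrix for a homogeneous parabolic boundary value problem. \textit{Trans. Moscow Math. Soc.} 23, 1970.
\bibitem{ES89} L.~C. Evans and P.~E. Souganidis. A PDE approach to geometric optics for certain semilinear parabolic equations. \textit{Indiana Univ. Math. J.} 38, 1989.
\bibitem{GV05} S.~Genieys and S.~Vakulenko. Patterning by genetic networks and modular principle. arXiv:math/0502089, 2005.
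\bibitem{Gro86} M.~Gromov. \textit{Partial Differential Relations}. Springer, 1986.
\bibitem{GS11} P.~Gyrya and L.~Saloff-Coste. Neumann and Dirichlet heat kernels in inner uniform domains. \textit{Ast\'erisque} 336, 2011.
\bibitem{HM24} M.~Holler and E.~Morina. On uniqueness in structured model learning. arXiv:2410.22009, 2024.
\bibitem{HM25} M.~Holler and E.~Morina. Physically consistent model learning for reaction-diffusion systems. arXiv:2512.14240, 2025.
\bibitem{Hua02} S.-Z. Huang. Constructing universal pattern formation processes governed by reaction-diffusion systems. \textit{Electron. J. Differential Equations} 2002, No.~84.
\bibitem{Lun95} A.~Lunardi. \textit{Analytic Semigroups and Optimal Regularity in Parabolic Problems}. Birkh\"auser, 1995.
\bibitem{MP92} R.~H. Martin and M.~Pierre. Nonlinear reaction-diffusion systems. In \textit{Nonlinear Equations in the Applied Sciences}. Academic Press, 1992.
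\bibitem{Ner21} V.~Nersesyan. Approximate controllability of nonlinear parabolic PDEs in arbitrary space dimension. arXiv:1901.04890, 2019.
\bibitem{Pie10} M.~Pierre. Global existence in reaction-diffusion systems with control of mass: a survey. \textit{Milan J. Math.} 78, 2010.
\bibitem{PS97} M.~Pierre and D.~Schmitt. Blowup in reaction-diffusion systems with dissipation of mass. \textit{SIAM J. Math. Anal.} 28, 1997.
\bibitem{Pol95} P.~Pol\'a\v{c}ik. High-dimensional $\omega$-limit sets and chaos in scalar parabolic equations. \textit{J. Differential Equations} 119, 1995.
\bibitem{SS16} D.~Scalise and R.~Schulman. Emulating cellular automata in chemical reaction-diffusion networks. \textit{Nat. Comput.} 15, 2016.
\bibitem{SBBK23} P.~Scholl, A.~Bacho, H.~Boche and G.~Kutyniok. The uniqueness problem of physical law learning. \textit{Proc. ICASSP}, 2023.
\bibitem{Sim87} J.~Simon. Compact sets in the space $L^p(0,T;B)$. \textit{Ann. Mat. Pura Appl.} 146, 1987.
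\bibitem{Tao16} T.~Tao. Finite-time blowup for a supercritical defocusing nonlinear wave system. \textit{Anal. PDE} 9, 2016.
\bibitem{Vak97} S.~A. Vakulenko. Reaction-diffusion systems with prescribed large time behaviour. \textit{Ann. Inst. H. Poincar\'e Phys. Th\'eor.} 66, 1997.
\bibitem{VSRG21} S.~A. Vakulenko, I.~Sudakow, J.~Reinitz and D.~Grigoriev. Chaotic waves serve as universal pattern generators. arXiv:2109.01245, 2021.
\end{thebibliography}

\end{document}
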